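# A short proof of asymptotic optimality for knowledge gradient expert allocation in analytic hierarchy process

Claude

*Autonomous unpublished manuscript*

**Keywords:** Analytic hierarchy process (AHP); Knowledge gradient (KG); Ranking and selection (R&S); Asymptotic optimality

## Abstract

The analytic hierarchy process (AHP) ranks designs by a weighted sum of their local priorities under several criteria. Xiao, Zeng, Peng and Kou estimate these priorities from experts' votes and allocate the experts by a closed-form knowledge gradient rule, AHP-KG. Their main theorem states that this rule finds the best design as the budget grows. We give a short, direct proof under their assumptions: independent categorical votes, and positive weights, prior parameters and local priorities. The proof compares two criteria at a single competing design, so that the estimated gap and the total variance drop out. It allows any tie-breaking rule and covers tied estimates, which the original argument does not treat. The same proof applies to the asynchronous rule, AHP-AKG, with a fixed pool of workers whose tasks do not fail and whose order of return does not depend on unseen votes.

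## 1. Introduction

The analytic hierarchy process (AHP) supports a choice among designs that must be judged on several criteria (Saaty, 1980). Each design has a local priority under each criterion, and the best design has the largest weighted sum of local priorities. These priorities come from experts, whose time is limited. Deciding which criterion to evaluate next is therefore a ranking and selection (R&S) problem.

Xiao et al. (2024) ask each expert to vote for one design under one criterion. They allocate the experts by the AHP-KG policy, which combines the knowledge gradient (KG) principle of Frazier et al. (2008) with the value approximation of Peng et al. (2018). Their Theorem 1 derives the allocation rule. Their Theorem 2, the subject of this paper, states that the rule is asymptotically optimal: the selected design converges to the best design as the budget grows.

Results of this kind are usually proved by showing that every source of information is sampled infinitely often, and Frazier and Powell (2011) give a general sufficient condition for this. A common argument shows that the gain from a source sampled infinitely often vanishes, while the gain from some neglected source does not (Li et al., 2019; Goldberger & Rudi, 2026). Another approach bounds the sample counts directly. Li and Gao (2022) do so for KG with normal observations, and Luong et al. (2026) for a variance-driven rule with a variance floor. Our proof belongs to this second family.

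The only earlier proof for AHP-KG that we know of, in Appendix B of Xiao et al. (2024), belongs to the first. It introduces an approximate value of the current state, asserts that every criterion has a positive gain over this value, and takes limits of the gains to reach a contradiction. Two points remain open in that argument. First, all gains are zero when two designs share the highest estimate, as they do at the start under a uniform prior. Li et al. (2019) noticed this difficulty for Bernoulli observations and avoided it by adding a small constant to the gaps, but AHP-KG has no such constant. Second, the contradiction needs the gain of a neglected criterion to stay away from zero, although that gain depends on estimated gaps that keep changing.

This paper makes two contributions. First, we replace the analysis of gains by one inequality between sample counts. We compare the chosen criterion with any other criterion *at the design that attains the other criterion's minimum*. The gap and the total variance are then the same on both sides, so the proof needs no auxiliary value function, no limits of gains and no uniform lower bound on the gaps. Second, we settle ties for the unmodified rule by observing that one vote for the leading design breaks any tie. Apart from the strong law of large numbers, the proof of the main theorem quotes no result.

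Section 2 sets out the model. Sections 3 and 4 treat the AHP-KG policy and its asynchronous version. Section 5 gives two examples on the scope of the theorem, and Section 6 concludes.

## 2. Problem formulation

We use the model of Xiao et al. (2024), with $K\ge2$ designs, $L\ge1$ criteria and the following notation.

| Symbol | Meaning |
|---|---|
| $w_l$ | weight of criterion $l$ |
| $p_{k,l}$ | unknown local priority of design $k$ under criterion $l$; $\boldsymbol p_l=(p_{1,l},\dots,p_{K,l})$ |
| $g_k$ | global priority $\sum_l w_lp_{k,l}$; a best design maximizes it |
| $\boldsymbol\alpha_l^n$ | Dirichlet parameter $(\alpha^n_{1,l},\dots,\alpha^n_{K,l})$ of criterion $l$ after $n$ votes in total |
| $s_l^n$ | the sum $\sum_k\alpha^n_{k,l}$ |
| $l^n$ | criterion chosen at time $n$ |
| $N$ | evaluation budget |

**Assumption 1.** Each $\boldsymbol p_l$ is a probability vector with positive entries. The votes under criterion $l$ form an i.i.d. sequence in which design $k$ has probability $p_{k,l}$. These sequences are independent, and each evaluation reveals the next vote of the chosen criterion.

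**Assumption 2.** The priors are independent Dirichlet distributions $Dir(\boldsymbol\alpha_l^0)$, with all $\alpha^0_{k,l}>0$.

**Assumption 3.** The weights are known and positive, and they sum to one.

The positivity conditions are part of the original model, which places the weights and local priorities in open simplices. Unless stated otherwise, probabilities refer to arbitrary fixed local priorities.

A vote for design $k$ under criterion $l$ adds one to $\alpha_{k,l}$ and changes nothing else. Thus $s_l^n-s_l^0$ is the number of evaluations of criterion $l$. The posterior means are

$$
\widehat p^{\,n}_{k,l}=\frac{\alpha^n_{k,l}}{s^n_l},\qquad \widehat g^{\,n}_k=\sum_{l=1}^L w_l\,\widehat p^{\,n}_{k,l}. \tag{1}
$$

The *leader* $b^n$ is a design that maximizes $\widehat g^{\,n}_k$. We call time $n$ *untied* if this maximizer is unique, and *tied* otherwise. We omit the superscript $n$ when the time is fixed.

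## 3. The KG policy of AHP

### 3.1. Allocation rule

For $k\ne b$, let $\Delta_k=\widehat g_b-\widehat g_k$. For a positive vector $\boldsymbol\alpha$ with sum $s$, put

$$
\phi_k(\boldsymbol\alpha)=\frac{\alpha_b(s-\alpha_b)+\alpha_k(s-\alpha_k)+2\alpha_b\alpha_k}{s^2(s+1)}>0 .
$$

This is the variance of the difference between coordinates $b$ and $k$ under $Dir(\boldsymbol\alpha)$. The AHP-KG rule (Xiao et al., 2024, Eq. (21) and Algorithm 1) is

$$
l^n\in\operatorname*{argmax}_{l}\,v_l,\qquad v_l=\min_{k\ne b}\frac{\Delta_k^2}{\sum_{d=1}^L w_d^2\,\phi_k(\widetilde{\boldsymbol\alpha}_d)},\qquad \widetilde{\boldsymbol\alpha}_d=\frac{s_d+\mathbf 1\{d=l\}}{s_d}\,\boldsymbol\alpha_d. \tag{2}
$$

We first isolate the part of this formula that depends on $l$. Let $T_k=\sum_d w_d^2\phi_k(\boldsymbol\alpha_d)$ and $c=2\min_{k,l}w_l^2\alpha^0_{k,l}>0$.

**Proposition 1.** *Under Assumptions 2 and 3, the denominator in Eq. (2) equals $T_k-r_{k,l}$, where*

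$$
\frac{c}{(s_l+2)^3}\le r_{k,l}\le\frac1{s_l^2}. \tag{3}
$$

**Proof.** Write $x=\widehat p_{b,l}$, $y=\widehat p_{k,l}$ and $\sigma=x+y-(x-y)^2$, so that $\phi_k(\boldsymbol\alpha_l)=\sigma/(s_l+1)$. Rescaling $\boldsymbol\alpha_l$ preserves $x$ and $y$, so $\phi_k(\widetilde{\boldsymbol\alpha}_l)=\sigma/(s_l+2)$. Hence

$$
r_{k,l}=\frac{w_l^2\,\sigma}{(s_l+1)(s_l+2)}.
$$

Both bounds follow from $1\ge\sigma\ge x+y-|x-y|=2\min(x,y)\ge 2\min_i\alpha^0_{i,l}/s_l$. ∎

### 3.2. Sequential evaluation procedure

At each time $n<N$, the procedure chooses $l^n$ by Eq. (2), obtains one vote and updates the parameters. It finally selects $b^N$. Ties among designs or criteria may be broken by any rule, deterministic or randomized, that does not use unseen votes. Since Eq. (2) does not involve $N$, we regard the procedure as the first $N$ steps of one infinite run.

### 3.3. Asymptotic optimality

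The following is Theorem 2 of Xiao et al. (2024), with the mode of convergence made explicit. It does not require the global priorities to be distinct.

**Theorem 1.** *Under Assumptions 1–3, the AHP-KG policy (2) is asymptotically optimal for every tie-breaking rule. That is, almost surely, every criterion is evaluated infinitely often, $\widehat g^{\,N}_k\to g_k$ for every $k$, and $b^N$ is a best design for all sufficiently large $N$.*

**Proof.** See Appendix A.

The objective in the original formulation is the expectation of $PCS_N$, the posterior probability at time $N$ that $g_{b^N}>g_k$ for all $k\ne b^N$. Optimality in this sense follows from Theorem 1.

**Corollary 1.** *In the setting of Theorem 1, if the best design is unique, then $PCS_N\to1$ almost surely. If the local priorities are drawn from the prior, then $E[PCS_N]\to1$.*

**Proof.** The posterior mean and variance of $g_b-g_k$ are $\Delta_k$ and $T_k$. By Theorem 1, $b$ is eventually the best design, each $\Delta_k$ has a positive limit, and $T_k\le\sum_l1/(s_l+1)\to0$. Chebyshev's inequality gives $1-PCS_N\le\sum_{k\ne b}T_k/\Delta_k^2\to0$. The prior has a density, so under it the best design is almost surely unique. Bounded convergence gives the second claim. ∎

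## 4. The AKG policy of AHP

In the asynchronous knowledge gradient (AKG) policy, which goes back to Kaminski and Szufel (2014), several workers collect votes in parallel. Let $h_d$ be the number of pending evaluations of criterion $d$, and let $\boldsymbol\alpha_d$ include only the returned votes. The AHP-AKG rule (Xiao et al., 2024, Eq. (24)) is Eq. (2) with

$$
\widetilde{\boldsymbol\alpha}_d=\frac{s_d+h_d+\mathbf 1\{d=l\}}{s_d}\,\boldsymbol\alpha_d. \tag{4}
$$

That paper states no convergence theorem for this rule. Our proof gives one under the following condition.

**Assumption 4.** There is a fixed finite pool $C$ of workers, each holding one task at a time, and no task fails. Results return one at a time, and each return is followed by a new assignment. Which task returns next does not depend on unseen votes, and its result is the next vote in the sequence of its criterion.

**Theorem 2.** *Under Assumptions 1–4, the conclusions of Theorem 1 hold for the AHP-AKG policy, with time counted in returned votes, for any initial assignments and any tie-breaking rule.*

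**Proof.** See Appendix B.

## 5. Examples

Neither example is needed for the proofs. Both use $L=2$ and $(w_1,w_2)=(0.1,0.9)$, and break all ties in favor of the lowest index.

### 5.1. A tie that never ends

Take $K=3$, $\boldsymbol\alpha^0_1=(1,1,1)$ and $\boldsymbol\alpha^0_2=(2,2,1)$. Let $\boldsymbol p_1=(0,0,1)$ and $\boldsymbol p_2=(0.1,0.8,0.1)$. As long as only criterion 1 has been evaluated,

$$
\widehat g_1=\widehat g_2>0.36>0.28>\widehat g_3 .
$$

Hence $v_1=v_2=0$, and criterion 1 is chosen again. Design 1 is selected at every budget, although design 2 is best.

This instance violates only the positivity of the local priorities. Any proof of Theorem 1 must therefore use that condition. Ours uses it in Step 1, while the original argument does not invoke it.

### 5.2. The exact look-ahead rule

Xiao et al. (2024) obtain rule (2) by approximating the rule that maximizes the posterior expectation of $PCS_{n+1}$. Their algorithm and their proof of asymptotic optimality both concern rule (2). Theorem 1 does not carry over to the exact rule.

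Take $K=2$, $\boldsymbol\alpha^0_1=(1,1)$, $\boldsymbol\alpha^0_2=(3,1)$ and $\boldsymbol p_1=\boldsymbol p_2=(1/4,3/4)$. While criterion 2 has at most one vote, $\widehat g_1-\widehat g_2\ge0.9/5-0.1>0$. So while it has none, no single vote can change the leader. By the tower property, the posterior expectation of $PCS_{n+1}$ then equals $PCS_n$ for both criteria. The exact rule evaluates criterion 1 forever and selects design 1, although design 2 is best. Such stalling of one-step rules with bounded observations is a known phenomenon (see, e.g., Groves & Branke, 2019).

## 6. Conclusion and future work

Under Assumptions 1–3, the asymptotic optimality of AHP-KG follows from two facts. Untied times occur infinitely often, and at each of them the count of the chosen criterion is bounded in terms of the count of every other criterion. Under Assumption 4, the same facts hold for AHP-AKG.

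Our inequality between counts is crude. The limiting allocation proportions of the two policies, and the exact rate at which their error probabilities decay, are natural subjects for further study.

## Appendix A: Proof of Theorem 1

**Proof.** *Step 1: almost surely, infinitely many times are untied.* By Eq. (1), a vote for the leader raises its estimated global priority and lowers all the others, so the next time is untied. Whatever the past and the chosen criterion, such a vote has probability at least $\rho=\min_{k,l}p_{k,l}>0$. Hence times $n+1,\dots,n+m$ are all tied with probability at most $(1-\rho)^m$. Let $m\to\infty$ and take the union over $n$.

*Step 2: an inequality between counts.* At an untied time, let $l$ be the chosen criterion and $f$ any criterion. Let $k$ attain the minimum in $v_f$. Then

$$
\frac{\Delta_k^2}{T_k-r_{k,f}}=v_f\le v_l\le\frac{\Delta_k^2}{T_k-r_{k,l}}.
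$$

Since $\Delta_k$ and both denominators are positive, $r_{k,f}\le r_{k,l}$. By Eq. (3),

$$
c\,s_l^2\le(s_f+2)^3. \tag{5}
$$

*Step 3: conclusion.* By Step 1, almost surely some criterion $l$ is chosen at infinitely many untied times. Along these times $s_l\to\infty$, so Eq. (5) gives $s_f\to\infty$ for every $f$. Thus every criterion is evaluated infinitely often. The strong law of large numbers, applied to each of the $L$ vote sequences, now gives $\widehat p^{\,N}_{k,f}\to p_{k,f}$, and hence $\widehat g^{\,N}_k\to g_k$, almost surely. As there are finitely many designs, every maximizer of $\widehat g^{\,N}_k$ is a maximizer of $g_k$ once $N$ is large. ∎

## Appendix B: Proof of Theorem 2

**Proof.** Step 1 of Appendix A does not use the allocation rule, and it remains valid by Assumption 4.

With Eq. (4), the calculation in Proposition 1 writes the denominator as $T'_k-r'_{k,l}$, where $T'_k$ does not depend on $l$ and

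$$
r'_{k,l}=\frac{w_l^2\,\sigma}{(s_l+h_l+1)(s_l+h_l+2)}.
$$

Since $0\le h_l\le|C|$, we have $c/(s_l+|C|+2)^3\le r'_{k,l}\le1/s_l^2$. Step 2 therefore gives $c\,s_l^2\le(s_f+|C|+2)^3$ for every $f$ whenever the rule assigns $l$ at an untied time.

Almost surely, some criterion $l$ is assigned at infinitely many untied times. At most $|C|$ of its tasks are pending at once, so $s_l\to\infty$. The rest of Step 3 is unchanged. ∎
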